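\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\renewcommand{\theexample}{C.\arabic{example}}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
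\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\bgamma}{\bs{\gamma}}
\newcommand{\bdelta}{\bs{\delta}}
\newcommand{\beps}{\bs{\epsilon}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bXi}{\bs{\Xi}}
\newcommand{\bSigma}{\bs{\Sigma}}
\newcommand{\bOmega}{\bs{\Omega}}
\newcommand{\bUps}{\bs{\Upsilon}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Uniform Normality\\ for High-dimensional Local Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Adamek, Smeekes and Wilms (2024) that the desparsified lasso with unpenalized parameters of interest is uniformly asymptotically normal. We retain weak sparsity, polynomial tails and nonstationary near-epoch dependence. One deterministic inequality covers all lasso regressions, and one martingale estimate gives both the central limit theorem and the consistency of the Newey--West estimator. The assumptions as originally printed need three repairs, and we show by example that the statement is false if any one of them is omitted.
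\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper, we prove from first principles the result that justifies inference on impulse responses in high-dimensional local projections (LPs). An LP \citep{jorda} expresses an impulse response as a single regression coefficient. \citet{ASW}, henceforth ASW, estimate this coefficient in the presence of many controls with the desparsified lasso of \citet{zhang} and \citet{vdg14}, and exempt it from the penalty. Their Theorem~1 states that the studentized estimator is asymptotically normal, uniformly over a weakly sparse parameter space.

The proof in ASW is a reduction to \citet{ASW23}. It adapts or invokes Lemmas A.3--A.7 of that paper and then appeals to its Corollary~2, which rests on a second, longer chain of lemmas. The complete argument transfers a compatibility condition from the population to the sample, uses different concentration inequalities for the scores and the Gram matrix, and develops the central limit theorem and the long-run variance theory separately. The closest other result is that of \citet{babii}, for stationary $\tau$-mixing data. Among later contributions, \citet{cha} and \citet{gao} study other high-dimensional LP procedures, and \citet{bodelet} extend the desparsified lasso to time-varying coefficients. The last two also work with restricted eigenvalue or compatibility conditions. We know of no other proof of the theorem of ASW.

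We simplify the argument in three places. First, a single moment inequality controls the scores, the Gram matrix and the sample autocovariances. It follows from the telescoping argument of \citet{mcleish75}, in the $L_p$ form of \citet{hansen}.

Second, we bound the lasso error without a cone, a compatibility constant, or an event on which the penalty dominates the noise. To do so we combine three known devices: localization by convexity \citep{vdg08}, thresholding of a weakly sparse vector \citep{negahban}, and charging the scores that exceed the penalty to the sparsity, an idea found in \citet{sun}.

Third, we obtain normality and variance estimation from the same estimate. The Bartlett estimator is a sum of squared moving sums \citep[cf.][]{kunsch}, so the decomposition of \citet{gordin} shows quickly that it is close to the quadratic variation of a martingale. With a fixed bandwidth, this proves that the quadratic variation concentrates, which gives the central limit theorem. With a growing bandwidth, it proves consistency. Martingale approximation of lag-window estimators is itself well established, see e.g.\ \citet{liuwu}. Beyond elementary facts, we use only Burkholder's inequality, a mixing inequality and the martingale central limit theorem.

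One qualification is needed. Read literally, the theorem of ASW (we refer throughout to the arXiv text) is false. Its assumptions admit penalties that are slightly too large, penalties that are much too small, and nodewise errors with arbitrarily long memory. We exclude these three cases, give a counterexample for each, and prove the theorem with no further restriction.

Section~\ref{sec:HDLP} describes the estimator and states the results, and Section~\ref{sec:conclusion} closes the main text. Appendix~A lists the assumptions, Appendix~B contains the whole proof, and Appendix~C gives the counterexamples, on which the proof does not depend.

Regarding notation, $\norm{\cdot}_p$ is the $l_p$-norm of a vector, $\norm{\cdot}_{L_p}$ the $L_p$-norm of a random variable, and $\norm{\cdot}_{\max}$ the largest absolute entry of a matrix. For $r=0$, $\norm{\bb}_r^r$ counts the nonzero entries of $\bb$. A subscript $-J$ deletes the entries or columns in $J$, and $\Lambda_{\min}$ is the smallest eigenvalue. The letter $C$ stands for constants that depend only on those in the assumptions. Limits are taken as $T\to\infty$.

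\section{High-dimensional Local Projections}\label{sec:HDLP}
At a given horizon, an LP regresses a lead of the response on a shock variable and on current and lagged controls. Following ASW, we suppress the horizon and write
\begin{equation}\label{eq:model}
y_t=\bx_t'\bbeta+u_t,\quad t=1,\dots,T,\qquad\text{or}\qquad \by=\bX\bbeta+\bu .
\end{equation}
The matrix $\bX$ has $N$ columns, where $N$ may exceed $T$. We write $\bx_j$ or $\bx_k$ for a column and $\bx_t'$ for a row. The impulse responses are the entries of $\bbeta_\cH$, where $\cH=\{1,\dots,H\}$.

\subsection{Local Projection Estimation}
The initial lasso and, for $j\in\cH$, the nodewise lassos are any solutions of
\begin{align*}
\hat\bbeta^{(L)}&\in\argmin_{\bb}\ \norm{\by-\bX\bb}_2^2/T+2\lambda\norm{\bb_{-\cH}}_1,\\
\hat\bgamma_j&\in\argmin_{\bb}\ \norm{\bx_j-\bX_{-j}\bb}_2^2/T+2\lambda_j\norm{\bb}_1 .
\end{align*}
Their residuals are $\hat\bu=\by-\bX\hat\bbeta^{(L)}$ and $\hat\bv_j=\bx_j-\bX_{-j}\hat\bgamma_j$. The desparsified lasso $\hat\bbeta_\cH$ has entries
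\begin{equation}\label{eq:DL}
\hat\beta_j=\hat\beta_j^{(L)}+\frac{\hat\bv_j'\hat\bu}{T\hat\tau_j^2},\qquad
\hat\tau_j^2=\norm{\hat\bv_j}_2^2/T+\lambda_j\norm{\hat\bgamma_j}_1 .
\end{equation}
In the population, $\bgamma_j$ minimizes $\E\norm{\bx_j-\bX_{-j}\bb}_2^2$, and we set $\bv_j=\bx_j-\bX_{-j}\bgamma_j$ and $\tau_j^2=\E\norm{\bv_j}_2^2/T$. We also write $\hat\bSigma=\bX'\bX/T$, $\bSigma=\E\hat\bSigma$, $\hat\bUps^{-2}=\diag(\hat\tau_j^{-2})$ and $\bUps^{-2}=\diag(\tau_j^{-2})$.

\subsection{Local Projection Inference}
Let $\bq_t=(v_{1,t},\dots,v_{H,t})'u_t$ and $\bOmega_T=\Var(T^{-1/2}\sum_t\bq_t)$, and define $\hat\bq_t$ in the same way from the residuals. ASW estimate $\bOmega_T$ by the \citet{NW} estimator with bandwidth $Q=Q_T$,
\begin{equation}\label{eq:NW}
\hat\bOmega_{NW}=\sum_{\abs{l}<Q}\Big(1-\frac{\abs{l}}{Q}\Big)\hat\bXi(l),\qquad
\hat\bXi(l)=\hat\bXi(-l)'=\frac1{T-l}\sum_{t=l+1}^T\hat\bq_t\hat\bq_{t-l}'\quad(l\ge0).
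\end{equation}

The assumptions are stated in full in Appendix~A. Assumption~\ref{ass:DGP} asks for more than $2m$ moments, where $m>2$, and for near-epoch dependence (NED) on a mixing array. It does not ask for stationarity. Assumption~\ref{ass:sparse} bounds $\norm{\bbeta}_r^r$ and $\norm{\bgamma_j}_r^r$ by $s$, Assumption~\ref{ass:eig} keeps $\bSigma$ and $\bOmega_T$ away from singularity, and Assumption~\ref{ass:H} bounds $H$. Assumption~\ref{ass:rate} is the single rate condition
\begin{equation}\label{eq:rate}
S\Big(\sqrt T\lambda^2+\frac{N^{2/m}}{\sqrt T}\Big)\to0,\qquad
S:=1+s\lambda^{-r}+N(\sqrt T\lambda)^{-m}.
\end{equation}
Up to constants, the three terms of $S$ bound the number of unpenalized coefficients, the number of coefficients above $\lambda$, and the expected number of scores above $\lambda$.

\begin{theorem}\label{thm:main}
Let $\mathcal P_T$ be any family of laws for model \eqref{eq:model} that satisfy Assumptions \ref{ass:DGP}--\ref{ass:rate} with common constants.
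\begin{enumerate}
\item[(i)] If $\hat\bOmega-\bOmega_T\to0$ in probability, uniformly over $\mathcal P_T$, then
\[
\sup_{\P\in\mathcal P_T,\ \ba\ne\bs0,\ z\in\mathbb R}\left|\P\left(\frac{\sqrt T\,\ba'(\hat\bbeta_\cH-\bbeta_\cH)}{\sqrt{\ba'\hat\bUps^{-2}\hat\bOmega\hat\bUps^{-2}\ba}}\le z\right)-\Phi(z)\right|\to0,
\]
where $\Phi$ is the standard normal distribution function.
\item[(ii)] If $Q\to\infty$ and $Q\le CT^{1/2-1/m}$, then $\hat\bOmega_{NW}$ satisfies the hypothesis of (i).
\end{enumerate}
\end{theorem}

In particular, $\bbeta$ may range over the whole set $\{\norm{\bbeta}_r^r\le s\}$. The statistic may be defined arbitrarily on the event, of vanishing probability, that its denominator is not a positive number.

The assumptions of ASW, also recalled in Appendix~A, need the following repairs.
\begin{enumerate}
\item[(R1)] $\sqrt T\lambda^{2-r}s\to0$.
\item[(R2)] The bound $\lambda\ge(\ln\ln T)^{-1}N^{1/m}/\sqrt T$, which ASW impose for $r=0$, also holds for $r>0$.
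\item[(R3)] The NED condition that ASW impose on $u_t$ and $x_{k,t}$ also holds for $v_{j,t}$, $j\in\cH$.
\end{enumerate}

\begin{corollary}[Theorem 1 of ASW]\label{cor:ASW}
Under the assumptions of ASW and (R1)--(R3), the limit in Theorem~\ref{thm:main}(i) holds for every uniformly consistent $\hat\bOmega$, and $\hat\bOmega_{NW}$ is uniformly consistent.
\end{corollary}

Condition (R1) already follows from the upper bound on $\lambda$ in ASW whenever $Q/\ln\ln T\to\infty$. A bound like (R2) is required by the original proof as well: \citet[after Theorem~1]{ASW23} omit it for $r>0$ because they regard their other lower bound as stricter, which it need not be when $r$ is small. Condition (R3) is automatic if the regressors are themselves part of the mixing array, or if $\norm{\bgamma_j}_1\le C$ as in \citet{babii}. In general, however, the NED constants of $v_{j,t}$ can grow with $\norm{\bgamma_j}_1$. Examples \ref{ex:1}--\ref{ex:3} show that none of the three conditions can be dropped.

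\section{Conclusion}\label{sec:conclusion}
We have derived uniform inference for high-dimensional LPs from a moment inequality, a deterministic lasso bound and a martingale approximation. The argument also relaxes the rate conditions. The penalty and the bandwidth no longer constrain each other, exact and weak sparsity are covered by one condition, and that condition does not involve the rate at which the dependence decays.

\section*{Appendix A: Assumptions}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Fix $\bar m>m>2$ and $\varepsilon>0$, and put $\psi_k=(1+k)^{-1-\varepsilon}$. Let $\{\beps_t\}_{t\in\mathbb Z}$ be an array, which may depend on $T$, with strong mixing coefficients $\alpha_k$. Write $\mathcal F_t=\sigma(\beps_i:i\le t)$, $\mathcal G_t=\sigma(\beps_i:i\ge t)$ and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Call a process $\zeta_t$ \emph{regular} if it is adapted to $\mathcal F_t$ and, for all $t$ and $k\ge0$, some $\mathcal G_{t-k}$-measurable $\zeta_t^{(k)}$ satisfies
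\[
\norm{\zeta_t}_{L_{2\bar m}}+\norm{\zeta_t^{(k)}}_{L_{2\bar m}}\le C,\qquad \norm{\zeta_t-\zeta_t^{(k)}}_{L_{2m}}\le C\psi_k .
\]
The usual $L_{2m}$-NED condition of size $-1$ is the second bound with $\zeta_t^{(k)}=\E[\zeta_t\mid\beps_{t-k},\dots,\beps_{t+k}]$. Sums, bounded deterministic multiples and fixed lags of regular processes are regular, with a new constant. We set the data to zero outside $1\le t\le T$.

\begin{assumption}\label{ass:DGP}
$\alpha_k^{1/m-1/\bar m}\le C\psi_k$ and $\E\bx_tu_t=\bs0$. The processes $u_t$, $x_{k,t}$ $(k\le N)$ and $v_{j,t}$ $(j\in\cH)$ are regular, with a common constant.
\end{assumption}
\begin{assumption}\label{ass:sparse}
For some $0\le r<1$ and $s=s_T$, $\norm{\bbeta}_r^r\le s$ and $\max_{j\in\cH}\norm{\bgamma_j}_r^r\le s$.
\end{assumption}
\begin{assumption}\label{ass:eig}
$\Lambda_{\min}(\bSigma)\ge\kappa$ and $\Lambda_{\min}(\bOmega_T)\ge\kappa$ for a constant $\kappa>0$.
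\end{assumption}
\begin{assumption}\label{ass:H}
$H\le C$.
\end{assumption}
\begin{assumption}\label{ass:rate}
The penalties are deterministic, $1/C\le\lambda_j/\lambda\le C$ for $j\in\cH$, and \eqref{eq:rate} holds.
\end{assumption}

\noindent\textbf{The assumptions of ASW.} For some $d\ge1$, ASW take $\beps_t$ to be mixing of size $-d/(1/m-1/\bar m)$, and $u_t$ and $x_{k,t}$ to be adapted and uniformly $L_{2m}$-NED of size $-d$. This amounts to the mixing and NED bounds above with $(1+k)^{-d-\varepsilon}$ in place of $\psi_k$. They assume $\E\bx_tu_t=\bs0$, bounded moments of order $2\bar m$ for $u_t$, $x_{k,t}$ and $v_{j,t}$, and Assumptions \ref{ass:sparse}--\ref{ass:H}. Here $s$ is their $s_{r,\max}$, which they treat as growing, so we take $s\ge1$. They further assume zero means, bounded coefficients and upper bounds on the two smallest eigenvalues, none of which we use.

With $\ell_T=\ln\ln T$ and $\nu=1/d+1/(m-1)$, their rate conditions are that all $\lambda_j$ are of the order of $\lambda$, that $Q\to\infty$ with $Q=o(T^{1/(2/d+2m/(m-2))})$, and that
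\begin{equation}\label{eq:ASWrates}
\ell_T\big(Q^2\sqrt Ts\big)^{-1/(2-r)}\ \ge\ \lambda\ \ge\
\begin{cases}
\ell_T^{-1}\big[s\,(N^{2\nu}/\sqrt T)^{1/(1+\nu)}\big]^{1/r},&0<r<1,\\[2pt]
\ell_T^{-1}N^{1/m}/\sqrt T,&r=0 .
\end{cases}
\end{equation}
As conditions for this range to be feasible, they list
\begin{equation}\label{eq:feasible}
Q^rs\,N^{(2-r)\nu/(1+\nu)}\,T^{[r-(2-r)/(1+\nu)]/4}\to0
\quad\text{and, if $r=0$,}\quad Q^2sN^{2/m}/\sqrt T\to0 .
\end{equation}

\section*{Appendix B: Proofs}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

We use three classical facts.
\begin{enumerate}
\item[(F1)] \citep[Theorem~3.2]{burkholder} For $p>1$, martingale differences $D_1,\dots,D_n$ satisfy
\[
\textstyle\norm{\sum_tD_t}_{L_p}\le C_p\norm{(\sum_tD_t^2)^{1/2}}_{L_p}\le C_p\,n^{\max\{1/2,1/p\}}\max_t\norm{D_t}_{L_p}.
\]
The second step is Minkowski's inequality for $p\ge2$, and $\norm{\cdot}_2\le\norm{\cdot}_p$ for $p<2$.
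\item[(F2)] \citep[Lemma~2.1]{mcleish75} If $Y$ is $\mathcal G_{t+k}$-measurable and $1\le p\le\bar p$, then $\norm{\E_tY-\E Y}_{L_p}\le6\alpha_k^{1/p-1/\bar p}\norm{Y}_{L_{\bar p}}$.
\item[(F3)] \citep[Theorem~2.3]{mcleish74} If a martingale difference array satisfies $\max_t\abs{D_{T,t}}\to0$ in $L_2$ and $\sum_tD_{T,t}^2\to1$ in probability, then $\sum_tD_{T,t}\to N(0,1)$ in distribution.
\end{enumerate}
All maxima are bounded through $\norm{\max_{i\le n}\abs{Y_i}}_{L_p}\le n^{1/p}\max_i\norm{Y_i}_{L_p}$.

\begin{lemma}\label{lem:moment}
Let $\Pi_t$ be a product of $n\in\{2,4\}$ regular processes, $Y_t=\Pi_t-\E\Pi_t$ and $p=2m/n$. Under Assumption~\ref{ass:DGP},
\[
\norm{\E_{t-k}Y_t}_{L_p}\le C\psi_k\quad(k\ge0),\qquad
\Big\lVert\sum_{t=1}^TY_t\Big\rVert_{L_p}\le CT^{\max\{1/2,1/p\}}.
\]
\end{lemma}
\begin{proof}
Let $l=\lfloor k/2\rfloor$ and $\bar p=2\bar m/n$. Replace the factors $\zeta_t$ of $\Pi_t$ by $\zeta_t^{(l)}$, one at a time, to obtain $\Pi_t^*$. By H\"older's inequality, $\norm{\Pi_t-\Pi_t^*}_{L_p}\le C\psi_l$ and $\norm{\Pi_t^*}_{L_{\bar p}}\le C$. Since $1/p-1/\bar p\ge1/m-1/\bar m$, (F2) gives $\norm{\E_{t-k}\Pi_t^*-\E\Pi_t^*}_{L_p}\le C\psi_l$. As $\psi_l\le C\psi_k$, the first bound follows.

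Hence $Y_t=\sum_{k\ge0}(\E_{t-k}Y_t-\E_{t-k-1}Y_t)$ in $L_p$. For each $k$, the summands are martingale differences in $t$ with norm at most $C\psi_k$. Apply (F1) and sum over $k$.
\end{proof}

The next lemma is deterministic, and its symbols refer to an arbitrary regression.

\begin{lemma}\label{lem:lasso}
Let $\by=\bX\bb+\bu$ with $\norm{\bb}_r^r\le s$, and let $\hat\bb$ minimize $\norm{\by-\bX\bb^*}_2^2/T+2\lambda\norm{\bb^*_{-J}}_1$ over $\bb^*$. For a symmetric $\bSigma$ with $\Lambda_{\min}(\bSigma)\ge\kappa$, put
\[
\Delta=\norm{\hat\bSigma-\bSigma}_{\max},\qquad \bg=\bX'\bu/T,\qquad R=\abs J+s\lambda^{-r}+\sum_k\abs{g_k/\lambda}^m .
\]
There is a constant $K=K(\kappa,m)$ such that $KR\Delta<1$ implies
\[
\norm{\bX(\hat\bb-\bb)}_2^2/T+\lambda\norm{\hat\bb-\bb}_1\le K\lambda^2R .
\]
\end{lemma}
\begin{proof}
The set $\cA=J\cup\{k:\abs{b_k}>\lambda\}$ satisfies $\abs{\cA}\le\abs J+s\lambda^{-r}$ and $\norm{\bb_{-\cA}}_1\le s\lambda^{1-r}$. Take any $\bdelta$ on the segment from $\bs0$ to $\hat\bb-\bb$. By convexity, the objective at $\bb+\bdelta$ is at most the objective at $\bb$. With the triangle inequality, this gives
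\[
\bdelta'\hat\bSigma\bdelta\le2\bg'\bdelta+2\lambda\big(2\norm{\bdelta_\cA}_1-\norm{\bdelta}_1+2\norm{\bb_{-\cA}}_1\big).
\]
Put $w_k=4\cdot1\{k\in\cA\}+\abs{2g_k/\lambda}^{m/2}$, so that $\sum_kw_k^2\le CR$. Using first $2\abs{g_k}\le\lambda+\lambda\abs{2g_k/\lambda}^{m/2}$ and then $2\lambda w_k\abs{\delta_k}\le\kappa\delta_k^2+\lambda^2w_k^2/\kappa$, we find
\[
\bdelta'\hat\bSigma\bdelta+\lambda\norm{\bdelta}_1\le\lambda\sum_kw_k\abs{\delta_k}+4s\lambda^{2-r}\le\tfrac12\kappa\norm{\bdelta}_2^2+\tfrac12K\lambda^2R .
\]
Since $\kappa\norm{\bdelta}_2^2\le\bdelta'\bSigma\bdelta\le\bdelta'\hat\bSigma\bdelta+\Delta\norm{\bdelta}_1^2$, it follows that
\begin{equation}\label{eq:quad}
\bdelta'\hat\bSigma\bdelta+\big(2\lambda-\Delta\norm{\bdelta}_1\big)\norm{\bdelta}_1\le K\lambda^2R .
\end{equation}
A point of the segment with $\Delta\norm{\bdelta}_1=\lambda$ would give $KR\Delta\ge1$. So $\Delta\norm{\bdelta}_1<\lambda$ on the whole segment, and \eqref{eq:quad} at its endpoint proves the claim.
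\end{proof}

For $\bz\in\mathbb R^T$, extended by zeros, define $W_Q(\bz)\ge0$ by
\begin{equation}\label{eq:W}
W_Q(\bz)^2=\frac1{TQ}\sum_{i=1}^{T+Q-1}\Big(\sum_{t=i-Q+1}^iz_t\Big)^2
=\frac1T\sum_tz_t^2+\frac2T\sum_tz_t\sum_{l=1}^{Q-1}\Big(1-\frac lQ\Big)z_{t-l}.
\end{equation}
The two forms agree because dates $l<Q$ apart share $Q-l$ windows. The first form shows that $W_Q$ obeys the triangle inequality and, by Cauchy--Schwarz, that $W_Q(\bz)^2\le Q\norm{\bz}_2^2/T$.

\begin{lemma}\label{lem:CLT}
Let $\xi_t$ be a product of two regular processes with $\E\xi_t=0$, and suppose that $\sigma_T^2:=\Var(T^{-1/2}\sum_t\xi_t)\ge1/C$. Under Assumption~\ref{ass:DGP},
\begin{enumerate}
\item[(i)] $\sum_t\xi_t/(\sigma_T\sqrt T)\to N(0,1)$ in distribution;
\item[(ii)] $\E\abs{W_Q(\bxi)^2-\sigma_T^2}\to0$ if $Q\to\infty$ and $Q\le CT^{1/2-1/m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $Z_t=\sum_{i=t+1}^T\E_t\xi_i$, $D_t=\xi_t+Z_t-Z_{t-1}$ and $V=\sum_{t=1}^TD_t^2/T$. The $D_t$ are martingale differences, and $Z_t$ and $D_t$ are bounded in $L_m$ by Lemma~\ref{lem:moment}. We claim that
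\begin{equation}\label{eq:key}
\E\abs{W_Q(\bxi)^2-V}\le C/\sqrt Q\qquad\text{for all }1\le Q\le CT^{1/2-1/m}.
\end{equation}
The sum of $\xi_t-D_t$ over any window telescopes, so $\E W_Q(\bxi-\bD)^2\le C/Q$. Also $\E W_Q(\bD)^2=\E V\le C$. The triangle and Cauchy--Schwarz inequalities therefore give $\E\abs{W_Q(\bxi)^2-W_Q(\bD)^2}\le C/\sqrt Q$. Next, by \eqref{eq:W}, $W_Q(\bD)^2-V$ is twice the average of the martingale differences $D_t\sum_{l=1}^{Q-1}(1-l/Q)D_{t-l}$. These have $L_{m/2}$-norm at most $C\sqrt Q$, by H\"older's inequality and (F1). Applying (F1) again,
\[
\E\abs{W_Q(\bD)^2-V}\le C\sqrt Q\,T^{\max\{1/2,2/m\}-1}\le C\sqrt Q\,T^{-(1/2-1/m)}\le C/\sqrt Q .
\]
This proves \eqref{eq:key}.

First let $Q$ be fixed. Then $W_Q(\bxi)^2$ is a fixed linear combination of the averages $\sum_t\xi_t\xi_{t-l}/T$, $l<Q$. By Lemma~\ref{lem:moment} with $n=4$, it differs from its mean by $o(1)$ in $L_1$. Hence \eqref{eq:key} gives $\limsup_T\E\abs{V-\E V}\le C/\sqrt Q$, where $Q$ is arbitrary. Moreover, $\sum_t(\xi_t-D_t)=Z_0$ implies $\abs{\sigma_T-\sqrt{\E V}}\le C/\sqrt T$. Thus $\E\abs{V-\sigma_T^2}\to0$.

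Part (i) now follows from (F3) applied to $D_t/(\sigma_T\sqrt T)$, because $\norm{\max_t\abs{D_t}}_{L_m}\le CT^{1/m}=o(\sqrt T)$. Part (ii) follows from \eqref{eq:key} with $Q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to argue along an arbitrary sequence of laws in $\mathcal P_T$ and unit vectors $\ba$. Convergence in distribution to $N(0,1)$ is automatically uniform in $z$.

\smallskip\noindent\emph{Step 1: the lasso errors.} The sums $\bx_k'\bu$, $\bx_k'\bv_j$ $(k\ne j)$, $\bx_j'\bv_j-T\tau_j^2$ and the entries of $\bX'\bX-T\bSigma$ have mean zero. By Lemma~\ref{lem:moment}, their $L_m$-norms are at most $C\sqrt T$. Hence
\[
\norm{\hat\bSigma-\bSigma}_{\max}=O_p(N^{2/m}/\sqrt T),\qquad\norm{\bX'\bu}_\infty=O_p(N^{1/m}\sqrt T).
\]
Apply Lemma~\ref{lem:lasso} to the initial regression with $J=\cH$, and to each nodewise regression with $J=\emptyset$ and the corresponding principal submatrix of $\bSigma$. In each case $\E R\le CS$, so $R\Delta=o_p(1)$ by \eqref{eq:rate}. Therefore
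\begin{equation}\label{eq:errors}
\begin{aligned}
\norm{\hat\bbeta^{(L)}-\bbeta}_1+\norm{\hat\bgamma_j-\bgamma_j}_1&=O_p(\lambda S),\\
\norm{\hat\bu-\bu}_2^2+\norm{\hat\bv_j-\bv_j}_2^2&=O_p(T\lambda^2S).
\end{aligned}
\end{equation}
We also record that $\sqrt T\lambda^2S\to0$ and $N^{1/m}\lambda S\to0$. The second quantity is the geometric mean of the two terms in \eqref{eq:rate}.

\smallskip\noindent\emph{Step 2: part (i).} The first-order conditions of the nodewise lasso give $\norm{\bX_{-j}'\hat\bv_j}_\infty\le T\lambda_j$ and $\hat\bgamma_j'\bX_{-j}'\hat\bv_j=T\lambda_j\norm{\hat\bgamma_j}_1$. The latter says that $\bx_j'\hat\bv_j=T\hat\tau_j^2$. Substituting $\hat\bu=\bu-\bX(\hat\bbeta^{(L)}-\bbeta)$ in \eqref{eq:DL}, we obtain the usual identity \citep{zhang,vdg14}
\begin{equation}\label{eq:identity}
\sqrt T\hat\tau_j^2(\hat\beta_j-\beta_j)=\frac{\hat\bv_j'\bu}{\sqrt T}-\frac{\hat\bv_j'\bX_{-j}(\hat\bbeta^{(L)}-\bbeta)_{-j}}{\sqrt T}.
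\end{equation}
By \eqref{eq:errors}, the last term is $O_p(\sqrt T\lambda^2S)$, and
\[
\abs{(\hat\bv_j-\bv_j)'\bu}/\sqrt T\le\norm{\hat\bgamma_j-\bgamma_j}_1\norm{\bX'\bu}_\infty/\sqrt T=O_p(N^{1/m}\lambda S).
\]
So \eqref{eq:identity} equals $\bv_j'\bu/\sqrt T+o_p(1)$. By Step 1 and Cauchy--Schwarz,
\[
\hat\tau_j^2=\bx_j'\bv_j/T+\bx_j'(\hat\bv_j-\bv_j)/T=\tau_j^2+o_p(1),\qquad\text{where }\kappa\le\tau_j^2\le C .
\]
Since $v_{j,t}$ is linear in $\bx_t$, we have $\E\bq_t=\bs0$, and $\bOmega_T$ is bounded by Lemma~\ref{lem:moment}. Put $\bc=\bUps^{-2}\ba$ and $\xi_t=\bc'\bq_t=(\sum_jc_jv_{j,t})u_t$. The numerator of the statistic is then $\sum_t\xi_t/\sqrt T+o_p(1)$. Its squared denominator is $\sigma_T^2+o_p(1)$, where $\sigma_T^2=\bc'\bOmega_T\bc\ge1/C$. Lemma~\ref{lem:CLT}(i) completes the step.

\smallskip\noindent\emph{Step 3: part (ii).} Take any deterministic unit vector $\bc$, and put $\xi_t=\bc'\bq_t$ and $\hat\xi_t=\bc'\hat\bq_t$. The moment bounds give $\norm{\bu}_\infty+\norm{\bv_j}_\infty=O_p(T^{1/(2m)})$ and
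\[
\norm{\hat\bu-\bu}_\infty\le\norm{\bX}_{\max}\norm{\hat\bbeta^{(L)}-\bbeta}_1=O_p\big((NT)^{1/(2m)}\lambda S\big)=o_p(T^{1/(2m)}).
\]
Writing $\hat v_{j,t}\hat u_t-v_{j,t}u_t=(\hat v_{j,t}-v_{j,t})\hat u_t+v_{j,t}(\hat u_t-u_t)$ and using \eqref{eq:errors}, we get
\[
W_Q(\hat\bxi-\bxi)^2\le Q\norm{\hat\bxi-\bxi}_2^2/T=O_p(QT^{1/m}\lambda^2S)=O_p(\sqrt T\lambda^2S)=o_p(1).
\]
By the triangle inequality and Lemma~\ref{lem:CLT}(ii), $W_Q(\hat\bxi)^2=\bc'\bOmega_T\bc+o_p(1)$. Finally, \eqref{eq:NW} differs from \eqref{eq:W} only in dividing by $T-l$ instead of $T$, so
\[
\abs{\bc'\hat\bOmega_{NW}\bc-W_Q(\hat\bxi)^2}\le\frac{Q^2}{T-Q}\cdot\frac{\norm{\hat\bxi}_2^2}{T}=o_p(1).
\]
Both $\hat\bOmega_{NW}$ and $\bOmega_T$ are symmetric and of bounded dimension, so polarization gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ASW}]
We check the hypotheses of Theorem~\ref{thm:main} with a slightly larger moment index $p$ in place of $m$, which absorbs the factors $\ell_T$. Choose $\vartheta<1$ with $\vartheta(1+\varepsilon)>1$, and define $p\in(m,\bar m)$ by $1/p=\vartheta/m+(1-\vartheta)/\bar m$. Given (R3), interpolation between $L_{2m}$ and $L_{2\bar m}$ shows that Assumption~\ref{ass:DGP} holds with $p$ and $\psi_k^\vartheta$. The bandwidth condition holds because $1/(2/d+2m/(m-2))<1/2-1/p$.

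By (R1), $\lambda\to0$, so $s\lambda^{-r}\ge1$ for large $T$. By (R2), $\sqrt T\lambda\ge N^{1/p}/\ell_T$, so
\[
N(\sqrt T\lambda)^{-p}\le\ell_T^p,\qquad \sqrt T\lambda^2\cdot N(\sqrt T\lambda)^{-p}\le\ell_T^{p-2}N^{2/p}/\sqrt T .
\]
The quantity in \eqref{eq:rate} is thus at most $2\sqrt T\lambda^{2-r}s+C\ell_T^p\,s\lambda^{-r}N^{2/p}/\sqrt T$. It suffices to show that $s\lambda^{-r}N^{2/p}\le\ell_T^2T^{\theta/2}$ for some $\theta<1$ and all large $T$. For $r>0$, this follows from the lower bound in \eqref{eq:ASWrates} with $\theta=1/(1+\nu)$, since $\nu/(1+\nu)>1/m$. For $r=0$, we may assume $s\le N$, and (R1) and (R2) give $sN^{2/m}\le\ell_T^2\sqrt T$. Then $sN^{2/p}\le(sN^{2/m})^\theta$ with $\theta=(1+2/p)/(1+2/m)$.
\end{proof}

\section*{Appendix C: Supplementary Examples}
Each example satisfies all assumptions of ASW for large $T$, including \eqref{eq:ASWrates} and \eqref{eq:feasible}, together with two of the three repairs. We take $H=1$, independent $\beps_t$, $d=24$, $m=1001$ and $\bar m=1002$. Then $\nu<0.043$, and the rate conditions follow by comparing exponents of $T$. Write $A_T$ for the quantity \eqref{eq:identity} with $j=1$, so that the statistic is $A_T/\hat\Omega^{1/2}$. We show failure both for the true variance $\hat\Omega=\Omega_T$ and for $\hat\Omega=\hat\Omega_{NW}$.

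\begin{example}[Without (R1)]\label{ex:1}
Let $N=2$, $r=0$, $s=1$, $\lambda=\lambda_1=T^{-1/4}$ and $Q=\lceil\ell_T^{1/2}\rceil$. Let $x_{2,t}$, $v_{1,t}$ and $u_t$ be independent standard normal variables, $x_{1,t}=x_{2,t}+v_{1,t}$ and $\bbeta=(0,1)'$.

Each lasso penalizes one coefficient and so reduces to soft thresholding. This gives $\hat\bv_1'\bx_2/T=\lambda$ with probability tending to one. Since $\Var(x_{2,t}\mid x_{1,t})=1/2$, it also gives $\hat\beta_2^{(L)}-1=-2\lambda+o_p(\lambda)$. By \eqref{eq:identity}, $A_T\to N(2,1)$, while $\Omega_T=1$. The bounds \eqref{eq:errors} hold with $S=1$ and $QT^{1/m}\lambda^2\to0$, so Step 3 yields $\hat\Omega_{NW}\to1$ in probability. Both statistics therefore converge to $N(2,1)$.
\end{example}

\begin{example}[Without (R2)]\label{ex:2}
Let $N=T^3$, $r=1/10$, $s=1$, $\lambda=\lambda_1=T^{-2}$ and $Q=\lceil\ln T\rceil$. The lower bound in \eqref{eq:ASWrates} is then below $T^{-2.3}$. Let the $x_{k,t}$ be independent random signs and the $u_t$ independent standard normal variables, independent of $\bX$. Then $\Omega_T=1$.

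The matrix $\bs G=\bX_{-1}\bX_{-1}'/(N-1)$ has expected squared Frobenius distance at most $T^2/(N-1)$ from the identity. We may therefore work on the event $\Lambda_{\min}(\bs G)\ge1/4$. There, for every $\by$, the first-order conditions give $\norm{\hat\bu}_2\le2T\lambda=2/T$ and $\norm{\hat\bv_1}_2\le2/T$. For $\bbeta=\bs0$, comparison with the interpolating vector $\bX_{-1}'\bs G^{-1}\bu/(N-1)$ gives $\norm{\hat\bbeta^{(L)}_{-1}}_1\le2\norm{\bu}_2$. So $A_T=O_p(1/T)$ by \eqref{eq:identity}, and the statistic based on $\Omega_T$ tends to zero.

Next, $\sqrt T\norm{\hat\bgamma_1}_1\ge\norm{\bx_1-\hat\bv_1}_2\ge\sqrt T/2$, so $\hat\tau_1^2\ge\lambda/2$. Also $\abs{\hat\Omega_{NW}}\le CQ\norm{\hat\bv_1}_2^2\norm{\hat\bu}_2^2/T$. Hence $\abs{\hat\Omega_{NW}}/\hat\tau_1^4\le CQ/T\to0$. Uniform normality with $\hat\Omega_{NW}$ would then force $\sqrt T\hat\beta_1$ to converge in probability to $0$ under $\bbeta=\bs0$, and to $1$ under $\bbeta=(T^{-1/2},0,\dots,0)'$. This is impossible: the log-likelihood ratio of the two laws is exactly $N(-1/2,1)$ under the first, so they are mutually contiguous.
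\end{example}

\begin{example}[Without (R3)]\label{ex:3}
Let $L$ run through the powers of two, and put $T=L^{200}$, $n=T/L$, $r=0$, $s=L^{50}$, $Q=\lceil\ln T\rceil$ and $\bbeta=\bs0$. Date $t$ lies in block $i(t)=\lceil t/L\rceil$. Take independent random signs $e_t$, $\omega_{k,t}$, $\eta_{k,t}$ and $\chi_i$, where $\chi_i$ is drawn at the first date of block $i$. Let $f_t=e_t\chi_{i(t)}$, and let $(h_{k,i})$ be an $n\times n$ Hadamard matrix. The regressor of interest and the two groups of controls are
\[
x_{1,t}=\sum_{k\le s}\frac{\omega_{k,t}}{\sqrt s},\qquad
w_{k,t}=\omega_{k,t}+\frac{f_t}{\sqrt s}\ \ (k\le s),\qquad
z_{k,t}=h_{k,i(t)}e_t+\frac{\eta_{k,t}}2\ \ (k\le n).
\]
The past enters only through a term of size $L^{-25}$ with memory below $L$, so the regressors are uniformly NED of size $-24$.

Let $\bs\iota=s^{-1/2}(1,\dots,1)'$. Then $\Var(b_0x_{1,t}+\bb'\bs w_t)=\norm{\bb+b_0\bs\iota}_2^2+(\bs\iota'\bb)^2$. The $z_{k,t}$ are uncorrelated with these variables and contribute the block $\frac54\bs I$ to $\bSigma$. Hence $\Lambda_{\min}(\bSigma)\ge1/3$, $\bgamma_1=(\bs\iota'/2,\bs0')'$, and $v_{1,t}=(x_{1,t}-f_t)/2$ has bounded moments of every order. The long memory of $f_t$ now appears in $v_{1,t}$ with weight $1/2$.

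(a) \emph{The true variance.} Let the $u_t$ be independent standard normal variables, independent of $\bX$, so that $\Omega_T=1/2$. Take $\lambda=\lambda_1=L^{1/4}/\sqrt T$. Given $\bX$, and after partialling out $\bx_1$, each of the fewer than $T$ scores of the initial lasso is centred normal with variance at most $4/T$. With probability tending to one they are all below $\lambda$ in absolute value. In that case $\hat\bbeta^{(L)}_{-1}=\bs0$ and $A_T$ equals $\hat\bv_1'\bu/\sqrt T$, a variable which given $\bX$ is $N(0,\norm{\hat\bv_1}_2^2/T)$.

Put $g_k=\sum_ih_{k,i}\chi_i/n$, so that $\norm{\bg}_2=1$ and $\bg'\bz_t=f_t+\bg'\bs\eta_t/2$. In the nodewise regression, the candidate $(\bs\iota',-\bg')'/2$ has residuals $x_{1,t}/2+\bg'\bs\eta_t/4$, with mean square $5/16+o_p(1)$. Its penalty is at most $\lambda(\sqrt s+\sqrt n)\to0$. So $\norm{\hat\bv_1}_2^2/(T\Omega_T)\le5/8+o_p(1)$, and the statistic is not asymptotically standard normal.

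(b) \emph{The Newey--West estimator.} Delete the $z_{k,t}$ and take $\lambda=\lambda_1=T^{-2/5}$. Let $u_t=\rho_te_t$, where $\rho_t=1$ on the first half of each block and $\rho_t=-1$ on the second. Then $\E\bx_tu_t=\bs0$ and $2q_t=x_{1,t}u_t-\rho_t\chi_{i(t)}$. The last term sums to zero over each block, so $\Omega_T=1/4$.

The blocks are independent, so (F1) bounds the $L_m$-norms in Step 1 by $C\sqrt{TL}$. With $\sqrt L=T^{1/400}$, Lemma~\ref{lem:lasso} still gives \eqref{eq:errors} with $S=s$, and $\sqrt T\lambda^2s+\sqrt LN^{1/m}\lambda s\to0$. The remainder bounds of Steps 2 and 3 then give $A_T=O_p(1)$ and $\hat\Omega_{NW}=(W_Q(\bq)+o_p(1))^2+o_p(1)$. Now $W_Q$ is $O_p(1)$ for the independent sequence $x_{1,t}u_t$. It is $(1+o(1))\sqrt Q$ for the sequence $\rho_t\chi_{i(t)}$, which is constant on runs of length $L/2$, where $Q/L\to0$. Hence $\hat\Omega_{NW}\to\infty$ in probability, and the statistic tends to zero.
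\end{example}

\end{document}
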